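\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\MR}{\mathcal{M}}
\newcommand{\PB}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eL}{\phi_L^*}
\newcommand{\eU}{\phi_R^*}
\newcommand{\idp}{\textsf{IDP}}
\newcommand{\clip}[1]{\langle #1\rangle}

\title{On pricing and competition in ride-hailing:\\ a short proof of the equilibrium characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walunj, Singhal, Nair and Kavitha study two symmetric ride-hailing platforms whose passengers accept a price with a strictly concave, decreasing probability, and choose a platform by their chance of obtaining a ride. In the limit of infinitely patient drivers, they find a pure equilibrium, a mixed equilibrium supported on an \emph{equilibrium cycle}, or approximate equilibria near price zero, depending on the ratio of drivers to passengers. We give a short proof of this characterization, starting from the queueing model. The main step is to solve for the rates at which the platforms sell rides, rather than for the split of passengers. In the limit these rates satisfy two complementarity conditions, which identify the game as a Bertrand--Edgeworth duopoly. Its equilibria are then read off from one single-peaked function. The same conditions show that, when the driver-passenger ratio is below one, the equilibria remain $\epsilon$-equilibria for sufficiently patient drivers.
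\end{abstract}

\noindent\textbf{Keywords:} ride-hailing platforms, Wardrop equilibrium, Bertrand--Edgeworth duopoly, Nash equilibrium, equilibrium cycle

\section{Introduction}

A ride-hailing platform that cuts its price attracts passengers, but it also runs out of drivers more often, and this sends some passengers back to its rival. Walunj, Singhal, Nair and Kavitha~\cite{WSNK} model this trade-off with two identical queueing networks that share a stream of price-sensitive passengers through a Wardrop equilibrium. Their main theorem \cite[Theorem~3]{WSNK} describes the symmetric price equilibria in the \emph{infinite driver patience} (\idp) regime, where the abandonment rate of drivers tends to zero. It is proved jointly with \cite[Theorem~4]{WSNK}, which shows that the support of the mixed equilibrium is an equilibrium cycle.\footnote{Theorem and table numbers refer to the version of \cite{WSNK} that includes the pick-up time metric.}

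The original argument has three stages. First, the blocking probability is shown to be jointly continuous, in four cases. Next, the limiting passenger split is computed in each of several price regions, using the maximum theorem together with a uniqueness or selection argument for each region. Finally, the equilibria are checked against the resulting table of payoffs. The aim of this paper is to reach the same conclusions, under the same assumptions, with little of this work.

Our contributions are as follows.
\begin{itemize}
\item We find the limiting payoffs without solving for the limiting split. The only asymptotic fact needed about the queue follows from monotone convergence. Every limit point of the two sales rates then satisfies the conditions \eqref{eq:comp}, which can be solved by inspection. The answer is the efficient rationing rule of Bertrand--Edgeworth competition (Theorem~\ref{thm:limit}).
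\item We derive Theorems~3 and~4 of \cite{WSNK} from the shape of the revenue of the dearer platform (Theorems~\ref{thm:main} and~\ref{thm:EC}). The pure equilibrium is the case in which the support of the mixed one shrinks to a point. The argument covers asymmetric and mixed profiles in the uniqueness claim, and arbitrary nonempty closed subsets in the minimality of the cycle.
\item As a by-product, for a driver-passenger ratio below one, we get a short proof that these equilibria are $\epsilon$-equilibria when the abandonment rate is small (Theorem~\ref{thm:pre}). It also applies to the pick-up time metric of \cite{WSNK} when missing a ride is sufficiently costly (Theorem~\ref{thm:delay}), and it uses no coupling.
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:duopoly} states the results for the blocking metric. Section~\ref{sec:delay} treats pick-up times, and Section~\ref{sec:conc} concludes. The whole proof of the main theorem is in Appendices~\ref{app:model}, \ref{app:limit} and~\ref{app:main}. It uses no result of \cite{WSNK} and no theorem on price competition.

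\subsection*{Literature Review}

The model, the main theorem and the notion of an equilibrium cycle are due to \cite{WSNK}, and the last is developed for general games in \cite{EC}. We know of no other proof of the main theorem. The stationary law of a platform is an instance of Jackson's product form~\cite{Jackson}. Writing a Wardrop equilibrium~\cite{Wardrop} as a system of complementarity conditions is standard; see \cite{AO} for its use in price competition with congestion.

The game that appears in the limit is classical, although \cite{WSNK} does not make this connection. Edgeworth~\cite{Edgeworth} observed that capacity constraints can destroy pure price equilibria and make prices cycle. Under efficient rationing, the mixed equilibria were found by Levitan and Shubik~\cite{LS} for linear demand, by Kreps and Scheinkman~\cite{KS} for concave demand, and by Osborne and Pitchik~\cite{OP} for continuous decreasing demand. Deneckere and Kovenock~\cite{DK} allow unequal costs. Bos, Marini and Saulle~\cite{BMS} study a set-valued solution of such games which, like the equilibrium cycle, can be an interval of prices.

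We borrow three devices from this literature: the low, tied and high revenue functions, the indifference equation for the mixed strategy, and the argument at the top of the support. The case needed here has equal capacities and a price cap, and we prove it directly. Our contribution is the reduction of the queueing game to this case, and the short proof that results.

\section{Model and Preliminaries}
\label{sec:model}

We recall the model of \cite{WSNK}.

\subsection{Passengers and drivers}

Passengers arrive in a Poisson stream of rate $\Lambda>0$, which splits into Poisson streams of rates $\lambda_1+\lambda_2=\Lambda$. Platform $i\in\{1,2\}$ posts a price $\phi_i\in[0,\phi_h]$. A passenger who finds a waiting driver takes the ride with probability $f(\phi_i)$, and all other passengers are lost. Throughout, we make the two assumptions of \cite{WSNK}.
\begin{enumerate}[{\bf A}.1]
\item $f$ is differentiable, strictly decreasing and strictly concave on $[0,\phi_h]$.
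\item $f(0)=1$ and $f(\phi_h)>0$.
\end{enumerate}
For $0\le t\le 1$, the extended inverse of $f$ is $f^{-1}(t)=\max\{\phi\in[0,\phi_h]: f(\phi)\ge t\}$.

Drivers join each platform's queue in a Poisson stream of rate $\eta>0$. Each waiting driver abandons the queue for a break at rate $\beta>0$. Rides and breaks last an exponential time of rate $\nu>0$, after which the driver returns to the queue with probability $p<1$ and otherwise leaves. Write $e=\eta/(1-p)$ for the effective arrival rate of drivers, and $\rho=e/\Lambda$ for the \emph{driver-passenger ratio}.

\subsection{Driver availability}

A platform's queue depends on its price and passenger rate only through $z=\lambda_i f(\phi_i)$. Define
\[
\mu_n(z)=\prod_{j=1}^n\frac{e}{z+j\beta},\qquad
A_\beta(z)=1-\Big(\sum_{n\ge0}\mu_n(z)\Big)^{-1},\qquad
A_0(z)=\frac{e}{\max\{z,e\}},
\]
with $\mu_0=1$. The next lemma holds all that we need about the queue (proof in Appendix~\ref{app:model}).

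\begin{lemma}\label{lem:queue}
Let $\beta>0$. The stationary number $N$ of waiting drivers satisfies $\Prob(N=n)\propto\mu_n(z)$, and rides are sold at the almost sure long-run rate $z\Prob(N>0)=zA_\beta(z)$. The function $A_\beta$ is positive, continuous and strictly decreasing. As $\beta\downarrow0$, it converges to $A_0$ uniformly on $[0,\Lambda]$.
\end{lemma}

\subsection{Wardrop split and the pricing game}

A passenger at platform $i$ obtains a ride with probability
\begin{equation}\label{eq:s}
s_i=f(\phi_i)A_\beta\big(\lambda_if(\phi_i)\big),
\end{equation}
and the quality of service (QoS) metric is the blocking probability $\PB_i=1-s_i$. The \emph{Wardrop split} minimizes $(\PB_1-\PB_2)^2$ over $\lambda_1\in[0,\Lambda]$, with $\lambda_2=\Lambda-\lambda_1$. Since $s_1-s_2$ is continuous and strictly decreasing in $\lambda_1$, the split exists and is unique. It is even when the prices are equal, and it always satisfies
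\begin{equation}\label{eq:WE}
\lambda_i>0\quad\Longrightarrow\quad s_i=\max\{s_1,s_2\},
\end{equation}
because otherwise a small decrease of $\lambda_i$ would narrow the gap.

The payoff of platform $i$ is its revenue rate at the Wardrop split,
\begin{equation}\label{eq:M}
\MR_i(\phi_1,\phi_2;\beta)=\phi_i\,\lambda_if(\phi_i)A_\beta\big(\lambda_if(\phi_i)\big).
\end{equation}
The \emph{\idp\ regime} is the game whose payoffs are the pointwise limits of \eqref{eq:M} as $\beta\downarrow0$. A pair of pure or mixed strategies is an \emph{$\epsilon$-NE} if no unilateral deviation gains more than $\epsilon$. It is a Nash equilibrium (NE) if this holds with $\epsilon=0$.

\section{Duopoly driven by blocking probability}
\label{sec:duopoly}

We first identify the payoffs of the \idp\ regime. Let $D(x)=f(x)/\rho$ be the total demand at price $x$, in units of $e$, and write $\clip{t}=\min\{1,\max\{t,0\}\}$. Define
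\begin{equation}\label{eq:u}
u(x,y)=\begin{cases}
L(x):=x\clip{D(x)}&\text{if }x<y,\\
T(x):=x\clip{D(x)/2}&\text{if }x=y,\\
H(x):=x\clip{D(x)-1}&\text{if }x>y.
\end{cases}
\end{equation}

\begin{thm}\label{thm:limit}
In the \idp\ regime, a platform that charges $x$ against $y$ earns $e\,u(x,y)$. More generally, $\MR_1(x_k,y_k;\beta_k)\to e\,u(x,y)$ whenever $\beta_k\to0$ and $(x_k,y_k)\to(x,y)$, provided that $x\ne y$ or that $x_k=y_k$ for all $k$.
\end{thm}

Theorem~\ref{thm:limit} (proof in Appendix~\ref{app:limit}) says that each platform behaves like a firm of capacity $e$. The cheaper one serves the market up to its capacity. The dearer one faces the demand at its own price, less that capacity.\footnote{Formula \eqref{eq:u} matches \cite[Table~1]{WSNK} apart from two slips in that table. For $\phi_2<f^{-1}(\rho)\le\phi_1$ the table lists $\MR_2=\Lambda f(\phi_2)\phi_2$, which would need more than $e$ rides per unit time; the limit is $e\phi_2$. Also, the endpoint $\phi_h$ falls in the wrong column when $f^{-1}$ is truncated. We work with the limit itself, which is how \cite{WSNK} introduces the regime.}

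\subsection{Equilibria in the \idp\ regime}

Define
\[
d_b(\phi)=f(\phi)+2\phi f'(\phi),\qquad \phi_b=\max\{\phi\in[0,\phi_h]:d_b(\phi)\ge0\}.
\]
By {\bf A}.1--2, $d_b$ is continuous and strictly decreasing with $d_b(0)=1$, so $\phi_b$ exists and is positive. Let $\eL$ be the maximum, and $\eU$ the maximizer, of the strictly concave function $(f(\phi)-\rho)\phi/\rho$ on $[0,\phi_h]$. The following statement contains the main theorem of \cite{WSNK} (proof in Appendix~\ref{app:main}).

\begin{thm}\label{thm:main}
The following hold in the \idp\ regime.
\begin{enumerate}[(1)]
\item If $\rho\le f(\phi_b)/2$, then $(f^{-1}(2\rho),f^{-1}(2\rho))$ is a NE, and there is no other, pure or mixed.
\item If $f(\phi_b)/2<\rho<1$, there is no pure NE. There is a mixed NE $(\sigma^*,\sigma^*)$ with support $[\eL,\eU]$, given by
\[
\sigma^*([\eL,\phi])=\frac{e(\phi+\eU)-\Lambda f(\eU)\eU}{2e\phi-\Lambda f(\phi)\phi},\qquad \phi\in[\eL,\eU].
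\]
\item If $\rho\ge1$ and $\epsilon>0$, then $(\delta,\delta)$ is an $\epsilon$-NE for every $\delta\in(0,\phi_h]$ with $\sup_{\phi\le\delta}\Lambda f(\phi)\phi<\epsilon$.
\end{enumerate}
\end{thm}

In case (2), the platforms undercut each other down to $\eL$, where it pays to jump back to $\eU$. The next definition, from \cite{WSNK}, formalizes this pattern.

\begin{defn}[Equilibrium cycle]\label{def:EC}
A closed interval $C$ of prices is an equilibrium cycle if:
\begin{enumerate}[(i)]
\item against each price in $C$, some price in $C$ earns strictly more than every price outside $C$;
\item at each profile in $C^2$, some platform has a strictly profitable deviation within $C$ that also earns strictly more than every price outside $C$;
\item no nonempty closed proper subset of $C$ satisfies (i) and (ii).
\end{enumerate}
\end{defn}

In \cite{WSNK}, condition (iii) is checked against closed subintervals, so the version above is at least as demanding.

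\begin{thm}\label{thm:EC}
In the \idp\ regime with $f(\phi_b)/2<\rho<1$, the interval $[\eL,\eU]$ is an equilibrium cycle.
\end{thm}

We prove this together with Theorem~\ref{thm:main}.

\subsection{The equilibria in the pre-limit}

Theorem~\ref{thm:limit} lets the prices vary with $\beta$, so the equilibria carry over to small positive $\beta$ by compactness (proof in Appendix~\ref{app:pre}).

\begin{thm}\label{thm:pre}
Let $\rho<1$ and $\epsilon>0$. There is $\gamma\in(0,\epsilon)$ such that, for all sufficiently small $\beta>0$:
\begin{enumerate}[(1)]
\item the NE given by part (1) or (2) of Theorem~\ref{thm:main} is an $\epsilon$-NE;
\item if $\rho>f(\phi_b)/2$, then against each $y\in[\eL+\epsilon,\eU]$, the price $y-\gamma$ earns strictly more than every price in $[0,\eL]\cup[y,\phi_h]$.
\end{enumerate}
\end{thm}

Part (2) is a pre-limit form of the cycle. It gives conditions (i) and (ii) for $C=[\eL,\eU]$ whenever the current prices lie in $[\eL+\epsilon,\eU-\epsilon]$; in (ii), the weakly dearer platform deviates. It also shows that no nonempty closed subset of this smaller interval satisfies (i), by taking $y$ to be its least point.\footnote{This gives the $\epsilon$-equilibrium cycle of \cite[Theorem~5]{WSNK}, with minimality understood in the sense just stated. Minimality cannot be required with respect to the $\epsilon$-relaxed conditions, since intervals shorter than $2\epsilon$ satisfy those vacuously.}

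\section{Duopoly driven by pick-up time}
\label{sec:delay}

The second QoS metric of \cite{WSNK} is the expected delay of a passenger. Fix $\alpha\in(0,1)$ and a positive integer $\bar N$. A passenger who gets no ride is assigned the delay $1/\alpha$. One who gets a ride while $n$ drivers are waiting has mean delay $1/n$ if $n\le\bar N$, and zero otherwise. The Wardrop split now minimizes the squared difference of the expected delays, and the payoffs are still given by \eqref{eq:M}.

\begin{thm}\label{thm:delay}
Under this metric the Wardrop split is unique for $\beta>0$, and Theorems~\ref{thm:limit} and~\ref{thm:pre} hold with $(\alpha,\beta)\to(0,0)$ in place of $\beta\to0$.
\end{thm}

The proof is in Appendix~\ref{app:delay}. In particular, Theorems~\ref{thm:main} and~\ref{thm:EC} describe this limiting game as well.

\section{Concluding Remarks}
\label{sec:conc}

In the limiting system the passenger split need not be determined by the QoS gap, and tracking it leads to many cases. The sales rates are easier to handle, and the payoffs depend on nothing else. The reduction to the Bertrand--Edgeworth game uses only the properties of $A_\beta$ listed in Lemma~\ref{lem:queue}, and it does not use the concavity of $f$. It therefore applies to any queueing model whose availability function has those properties.

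\appendix

\section{Proofs related to Section~\ref{sec:model}}
\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Let $n$ count the waiting drivers and $r$ the drivers on a ride or break, and put $\pi(n,r)=\mu_n(z)(e/\nu)^r/r!$. Divide the flows into $(n,r)$ by $\pi(n,r)$. New and returning drivers contribute $(1-p)(z+n\beta)$ and $p(z+n\beta)$ if $n>0$. Departures from the queue contribute $r\nu$, and departures from the system contribute $\eta$. The sum is the rate out of $(n,r)$, so $\pi$ is invariant. It is summable because $\mu_n\le(e/\beta)^n/n!$.

The chain is irreducible, and it does not explode because drivers enter at the constant rate $\eta$. For such a chain, the fraction of time spent in a set converges almost surely to its stationary probability \cite[Theorems 3.5.3 and 3.8.1]{Norris}. Rides are sold by a Poisson clock of rate $z$ that runs while $n>0$, so their long-run rate is $z\Prob(N>0)=zA_\beta(z)$.

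For $n\ge1$, each $\mu_n$ is positive, continuous and strictly decreasing in $z$. The series converges uniformly by the bound above, so $A_\beta$ has the same three properties. As $\beta\downarrow0$, monotone convergence gives $\sum_n\mu_n(z)\uparrow\sum_n(e/z)^n$, which is $z/(z-e)$ if $z>e$ and infinite if $0\le z\le e$. Thus $A_\beta\uparrow A_0$. Since $A_0$ is continuous, the convergence is uniform on $[0,\Lambda]$ by Dini's theorem.
\end{proof}

\section{Proofs related to Section~\ref{sec:duopoly}}

\subsection{The limiting payoffs}
\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take $\beta_k\to0$ and any sequence of price pairs converging to $(\phi_1,\phi_2)$. By compactness, it is enough to identify the limit of the payoffs along each subsequence on which the Wardrop splits converge, say to $(\lambda_1,\lambda_2)$. By Lemma~\ref{lem:queue}, the probabilities \eqref{eq:s} converge to $s_i=f(\phi_i)A_0(\lambda_if(\phi_i))$, and $\MR_i\to e\phi_iq_i$, where
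\[
q_i=\lambda_is_i/e=\min\{1,\lambda_if(\phi_i)/e\}.
\]
Condition \eqref{eq:WE} passes to the limit. Hence $q_1+q_2=\max\{s_1,s_2\}/\rho$, and the maximum equals $s_i$ if $q_i>0$. Also $s_i\le f(\phi_i)$, with equality if $q_i<1$. Therefore
\begin{equation}\label{eq:comp}
q_i>0\ \Longrightarrow\ q_1+q_2\le D(\phi_i),
\qquad\qquad
q_i<1\ \Longrightarrow\ q_1+q_2\ge D(\phi_i).
\end{equation}
Equivalently, $q_1=\clip{D(\phi_1)-q_2}$ and $q_2=\clip{D(\phi_2)-q_1}$.

Suppose that the limiting prices differ, say $\phi_1<\phi_2$. We claim that $q_1=\clip{D(\phi_1)}$ and $q_2=\clip{D(\phi_2)-1}$. If $q_1=1$, then $D(\phi_1)\ge1$ and both formulas hold. If $q_1<1$, then $q_1+q_2\ge D(\phi_1)>D(\phi_2)$, which forces $q_2=0$ and then $D(\phi_2)<1$. Again both formulas hold.

If instead the two prices agree for every $k$, then $\lambda_i=\Lambda/2$ and $q_i=\clip{D(\phi_i)/2}$.
\end{proof}

\subsection{The equilibria}
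\label{app:main}

We work with the rescaled payoff $u$. The functions $L,T,H$ in \eqref{eq:u} are continuous and satisfy
\begin{equation}\label{eq:order}
0\le H(x)\le T(x)\le L(x)\le x.
\end{equation}
In case (1) of Theorem~\ref{thm:main} put $a=b=f^{-1}(2\rho)$, and in case (2) put $a=\eL$ and $b=\eU$.

\begin{lemma}\label{lem:shape}
In cases (1) and (2) of Theorem~\ref{thm:main}:
\begin{enumerate}[(a)]
\item $H$ increases strictly on $[0,b]$ to $H(b)=a>0$, and $H<a$ on $(b,\phi_h]$. In case (2), $a<b$.
\item $L(x)=x$ for $x\le b$. For $x\ge a$ we have $D(x)<2$ and $T(x)<L(x)$, unless $x=a=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m(x)=x(D(x)-1)$, so that $H(x)=\max\{0,\min\{x,m(x)\}\}$. We have
\begin{equation}\label{eq:m}
2\rho\,m'(x)=d_b(x)+\big(f(x)-2\rho\big).
\end{equation}
Both terms decrease strictly, so $m$ is strictly concave. Also $m(0)=0$, and $m'(0)>0$ as $\rho<1$.

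In case (1), $b\ge\phi_b>0$. On $[0,b]$ we have $D\ge2$, so $H(x)=x$. If $b<\phi_h$, then $m(b)=b$, and both terms of \eqref{eq:m} are negative beyond $b$. Hence $H<b$ there.

In case (2), $b$ maximizes $m$ and $a=m(b)>0$. If $f(b)\ge2\rho$, then $b<\phi_b\le\phi_h$ and \eqref{eq:m} gives $m'(b)>0$, contradicting maximality. So $D(b)<2$, which means $a<b$ and $H(b)=a$. The rest follows because $x$ and $m(x)$ both increase strictly on $[0,b]$, and $m<a$ beyond $b$.

(b) Since $H(b)>0$, we have $D>1$ on $[0,b]$, so $L(x)=x$ there. If $x\ge a$ and $D(x)\ge2$, then $H(x)=x\ge a$, so $x=b=a$ by (a). For any other $x\ge a$ we have $0<D(x)<2$, so $\clip{D(x)/2}<\clip{D(x)}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:EC}]
If $\rho\ge1$, then $D\le1$ and $H=0$. Against $\delta$, a higher price has revenue zero, and a price $x\le\delta$ has revenue at most $eL(x)=\Lambda f(x)x<\epsilon$. Revenues are nonnegative, so part (3) follows.

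Now let $\rho<1$. By \eqref{eq:order} and Lemma~\ref{lem:shape}(a),
\begin{equation}\label{eq:key}
u(b,y)\ge a\ \text{ for all }y,\qquad\qquad
u(x,y)<a\ \text{ for }x\notin[a,b],\ y\in[a,b].
\end{equation}

\smallskip\noindent\emph{Existence.}
In case (1), \eqref{eq:key} says that $(b,b)$ is a NE. In case (2), set
\[
F(x)=\frac{x-a}{x-H(x)}=\frac{x-a}{(x-a)+(a-H(x))},\qquad x\in[a,b].
\]
Here $x-a$ increases strictly from zero and $a-H(x)$ decreases strictly to zero. So $F$ is the distribution function of an atomless law $\sigma^*$ with support $[a,b]$. Substituting $H(x)=x(D(x)-1)$ and $a=b(D(b)-1)$ gives the formula in the theorem. Against $\sigma^*$, each $x\in[a,b]$ earns $x(1-F(x))+H(x)F(x)=a$, and all other prices earn less by \eqref{eq:key}. Thus $(\sigma^*,\sigma^*)$ is a NE.

\smallskip\noindent\emph{Every NE $(\sigma_1,\sigma_2)$ is supported on $[a,b]^2$.}
In a NE, $\sigma_i$-almost every price is a best response, and so earns at least $a$ by \eqref{eq:key}. By \eqref{eq:order}, there is no mass below $a$. Let $t$ be the largest point in the union of the supports, and suppose that $t>b$. If both strategies have an atom at $t$, then a price just below $t$ earns more than $t$ does, because $L(t)>T(t)$. This is impossible. So we may label the platforms so that $t$ is in the support of $\sigma_1$ and $\sigma_2$ has no atom at $t$. Then $u(\cdot,\sigma_2)$ is continuous at $t$, with value $H(t)<a$. Hence $\sigma_1$ gives positive mass to prices that earn less than $a$, a contradiction. This completes part (1).

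\smallskip\noindent\emph{No pure NE in case (2).}
Lemma~\ref{lem:shape} describes the responses to each $y\in[a,b]$.
\begin{itemize}
\item[(R1)] If $y>a$, each $x<y$ earns $x$, and each $x\ge y$ earns at most $\max\{T(y),a\}<y$.
\item[(R2)] If $y=a$, the price $b$ earns $a$, and every other price earns less.
\end{itemize}
Consider a profile in $[a,b]^2$. If one platform charges $y>a$, the other gains by moving to a price in $(a,y)$ close enough to $y$. Otherwise the profile is $(a,a)$, and either platform gains by moving to $b$. This completes part (2).

\smallskip\noindent\emph{The equilibrium cycle.}
Condition (i) for $[a,b]$ follows from \eqref{eq:key}. So does condition (ii), since the deviations just described earn at least $a$. For (iii), let $C\subseteq[a,b]$ be a nonempty closed set that satisfies (i). Every $y\in C$ with $y>a$ is a limit of smaller points of $C$. Otherwise, by (R1), a price just below $y$ would lie outside $C$ and beat all of $C$ against $y$. It follows that $\min C=a$, and then (R2) forces $b\in C$. If some $x\in[a,b]$ were missing from $C$, the least point of $C$ above $x$ would not be a limit of smaller points of $C$. Hence $C=[a,b]$.
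\end{proof}

\subsection{The pre-limit}
\label{app:pre}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
For $\beta_k\to0$, write $u_k=\MR_1(\cdot,\cdot;\beta_k)/e$. These functions are bounded by $\phi_h/\rho$. They are continuous, because the split is the unique minimizer of a jointly continuous function on a compact interval. If either claim fails, we may take counterexamples with $\beta_k\to0$ along which the prices converge. When both prices are pure we also let the splits converge, and use the numbers $q_i$ of Appendix~\ref{app:limit}. Recall that \eqref{eq:comp} was derived for arbitrary convergent prices.

(1) Let $\sigma$ be the equilibrium strategy, and let $x_k\to x$ be deviations that gain more than $\epsilon$. By Theorem~\ref{thm:limit} and bounded convergence, $u_k(\sigma,\sigma)\to u(\sigma,\sigma)=a$. If $\sigma$ has no atom at $x$, then likewise $u_k(x_k,\sigma)\to u(x,\sigma)\le a$. Otherwise $\sigma$ is the point mass at $x=a$, and $u_k(x_k,a)\to aq_1\le a$. Both alternatives contradict the assumed gain.

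(2) By Lemma~\ref{lem:shape}(b) and continuity, we can fix $\gamma\in(0,\epsilon)$ with $y-\gamma>T(y)$ for all $y\in[a,b]$. Let $y_k\to y$ in $[a+\epsilon,b]$, and let $x_k\to x$ with $x_k\in[0,a]\cup[y_k,\phi_h]$. By Theorem~\ref{thm:limit},
\[
u_k(y_k-\gamma,y_k)\to y-\gamma>\max\{T(y),a\}.
\]
It remains to show that $\lim u_k(x_k,y_k)\le\max\{T(y),a\}$. If $x\ne y$, the limit is $u(x,y)\le a$. If $x=y$, then $x_k\ge y_k$ for large $k$. The $k$th split then satisfies $\lambda_1f(x_k)\le\lambda_2f(y_k)$, since otherwise $\lambda_1>0$ and $s_1<s_2$, contrary to \eqref{eq:WE}. So $q_1\le q_2$, and \eqref{eq:comp} gives $q_1\le\clip{D(y)/2}$. The limit is therefore $yq_1\le T(y)$.
\end{proof}

\section{Proofs related to Section~\ref{sec:delay}}
\label{app:delay}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Let $g(0)=0$, $g(n)=1-\alpha/n$ for $1\le n\le\bar N$, and $g(n)=1$ for $n>\bar N$. The expected delay at platform $i$, multiplied by $\alpha$, is $1-f(\phi_i)G(\lambda_if(\phi_i))$, where
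\[
G(z)=\E[g(N)]=\sum_{n=0}^{\bar N}\big(g(n+1)-g(n)\big)\Prob(N>n).
\]
The coefficients are positive. Each $\Prob(N>n)$ is positive and continuous in $z$. It is also strictly decreasing, because in
\[
\frac{\Prob(N>n)}{\Prob(N\le n)}=\frac{\sum_{j>n}\mu_j(z)/\mu_n(z)}{\sum_{j\le n}\mu_j(z)/\mu_n(z)}
\]
the numerator on the right decreases strictly and the denominator is nondecreasing. Hence $G$ is positive, continuous and strictly decreasing. Moreover $|G-A_\beta|\le\alpha$, so $G\to A_0$ uniformly on $[0,\Lambda]$ as $(\alpha,\beta)\to(0,0)$.

These are the only properties of the function in \eqref{eq:s} that were used for the uniqueness of the split, for \eqref{eq:WE}, and in the proofs of Theorems~\ref{thm:limit} and~\ref{thm:pre}. Those arguments therefore apply with $G$ in place of $A_\beta$ in \eqref{eq:s}, and with \eqref{eq:M} unchanged.
\end{proof}

\end{document}
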